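\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Qe}{\mathbb{Q}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\title{\LARGE\bf Compression of Stable PAC Scenario Decision Algorithms:\\ Sharp Counterexamples and Converse Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

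\begin{abstract}
A consistent scenario decision algorithm is Probably Approximately Correct (PAC) as soon as its range has finite VC dimension or it admits a compression scheme.
Berger and Jungers proved that neither condition is necessary, and asked whether every \emph{stable} PAC algorithm admits a compression scheme.
We show that the answer is negative in the strongest sense.
There is a scenario optimization program whose expected risk with $N$ samples is at most $(3+\ln(N+1))/N$ under every distribution, and for which, at every sample size, some input cannot be shortened by even one sample.
A variant is almost incompressible on typical random inputs.
We then prove two converse theorems for stable algorithms that ignore the order of the samples.
First, such an algorithm admits a compression map if and only if its worst-case expected risk is eventually below $c\ln N/N$ for some $c<1$.
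Our counterexample therefore has the best possible rate, including the constant.
Second, finite VC dimension implies the existence of a compression scheme.
This extends a recent theorem of Chernikov to algorithms that minimize no cost or order.
Both converses fail for stable algorithms that depend on the order of the samples.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Many design problems in control and operations research involve a random constraint whose law is accessible only through observations.
In \emph{scenario decision making}~\cite{calafiore2005,campi2008,garatti2025}, one collects $N$ independent realizations of the constraint and selects a decision that is feasible for all of them.
The \emph{risk} of this decision is the probability that it violates a fresh realization.
The algorithm is \emph{PAC} if the risk tends to zero in probability as $N$ grows, uniformly over all laws.

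Two classical conditions guarantee this property: finite VC dimension~\cite{alamo2009}, and compressibility~\cite{littlestone1986,margellos2015}.
The second one means that the decision can be recovered from boundedly many samples, either by the algorithm itself (a \emph{compression map}) or by a separate decoder (a \emph{compression scheme}).
The main theorem of Berger and Jungers~\cite[Theorem~3]{berger2025} shows that these conditions are not necessary.
It provides a stable PAC algorithm with infinite VC dimension, a PAC algorithm with no compression scheme, and a stable PAC algorithm with no compression map.
Here, \emph{stable} means that the decision is unchanged when a constraint it already satisfies is appended, as is the case in scenario optimization.
Their second algorithm is not stable, and they leave open whether stable PAC algorithms always admit a compression scheme.

We settle this question and delimit the cases in which compression can fail (see Table~\ref{tab:results}).
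Our first contribution is a single scenario optimization program that has all three properties above and admits no nontrivial compression at any sample size (Section~\ref{sec:counter}).
The failure persists if one only asks for a scheme that discards a fixed fraction of the samples with a fixed positive probability.
Our second contribution is a pair of converse theorems for stable algorithms that are \emph{symmetric}, i.e., invariant under reordering of the samples (Section~\ref{sec:converse}).
They show that no symmetric counterexample can have a faster rate than ours, and that none can have finite VC dimension.
In particular, for this class the VC condition is strictly more restrictive than the existence of a compression scheme.

\begin{table}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
& PAC & \begin{tabular}{@{}c@{}} Risk \\ $o(\ln N/N)$ \end{tabular} & \begin{tabular}{@{}c@{}} Finite \\ VC dim. \end{tabular} \\
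\midrule
Stable & No (\ref{sec:worst}) & No (\ref{sec:ordered}) & No (\ref{sec:ordered}) \\
Stable, symmetric & No (\ref{sec:worst}) & Yes (Thm.~\ref{thm:rate}) & Yes (Thm.~\ref{thm:vc}) \\
\bottomrule
\end{tabular}
\caption{For algorithms in the class of the row, does the property of the column force a compression scheme? The upper-left entry is the question asked in~\cite{berger2025}.}
\label{tab:results}
\end{table}

\subsection{Connections with Earlier Work}

To our knowledge, the question of~\cite{berger2025} has not been answered before.
The follow-up~\cite{berger2026} widens the known sufficient conditions by means of an internal growth function.
Stable symmetric algorithms form the setting of the nonconvex scenario theory of~\cite{garatti2025}, and they induce the \emph{violator spaces} of~\cite{gartner2008}.
Violator spaces can be cyclic, in which case the algorithm minimizes no order on the decisions.
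This distinction matters: some sharp risk bounds for optimization programs are false in the cyclic case~\cite{calafiore2026}.

The closest result to Theorem~\ref{thm:vc} is due to Chernikov~\cite{chernikov2026}, who builds on~\cite{moran2016}.
He proves that in a well-ordered concept class of VC dimension $d$, the least concept consistent with a sample can be recovered from $2^{O(d)}$ examples and bits.
For optimization programs, and with side information allowed, Theorem~\ref{thm:vc} is essentially his result.
What we add is the removal of the order and of the side information.
We reuse two of his ideas, namely a way of encoding large integers with a few samples and a descent on the VC dimension.
His key lemma rests on initial segments of the order, and we replace it with an argument based on consistency and stability alone.

Theorem~\ref{thm:rate} combines a classical leave-one-out bound~\cite{gartner2001,calafiore2005} with a coupon-collector argument.
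Arguments of the latter kind give logarithmic lower bounds for empirical risk minimizers and proper learners in classification~\cite{hanneke2016,bousquet2020}.

\paragraph*{Notation}
We write $\Ne=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$.
The sets of all finite tuples over $Z$, and of those of length at most $k$, are $Z^*$ and $Z^{\leq k}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scenario Decision Making and Compression}

We work in the framework of~\cite{berger2025}.
Let $X$ be a set of \emph{decisions} and $Z\subseteq2^X$ a set of \emph{constraints}.
A decision $x$ \emph{satisfies} $z$ when $x\in z$ and \emph{violates} it when $x\notin z$.
It satisfies a set of constraints when it satisfies each of them.

\begin{definition}
A \emph{scenario decision algorithm} is a map $\Alg:Z^*\to X$.
It is \emph{consistent} if $\Alg(\vz)$ satisfies every entry of $\vz$, for all $\vz\in Z^*$.
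\end{definition}

All algorithms in this paper are consistent.
In probabilistic statements, we assume that singletons of $Z$ and the events $\{\Alg(z_1,\ldots,z_N)\notin z_{N+1}\}$ are measurable.
This is automatic in our counterexamples, where $Z$ is countable.

\begin{definition}
The \emph{risk} of $x$ under a probability measure $\Prob$ on $Z$ is $V_\Prob(x)=\Prob[\{z:x\notin z\}]$.
The algorithm $\Alg$ is \emph{PAC} if $\sup_\Prob\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]\to0$ as $N\to\infty$, for every $\epsilon>0$.
Its \emph{worst-case expected risk} is
\[
r_\Alg(N)=\sup_\Prob\ \Ex_{\vz\sim\Prob^N}\big[V_\Prob(\Alg(\vz))\big].
\]
\end{definition}

Since risks lie in $[0,1]$, $\Alg$ is PAC if and only if $r_\Alg(N)\to0$.

\subsection{PAC Sufficient Conditions}

Let $\calS(x)=\{z\in Z:x\in z\}$.
The \emph{range} of $\Alg$ is $\Rg(\Alg)=\{\calS(\Alg(\vz)):\vz\in Z^*\}$.
The \emph{traces} of a family of sets on a set $U$ are the intersections of its members with $U$.
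The family \emph{shatters} $U$ if every subset of $U$ is a trace, and its \emph{VC dimension} is the supremum of the sizes of finite shattered sets.
A set of decisions shatters $U$ if the corresponding sets $\calS(x)$ do.

\begin{definition}\label{def:compression}
A \emph{reconstruction map of capacity $k$} is a map $\rho:Z^{\leq k}\times Q\to X$, where $Q$ is a finite set of \emph{tags}.
It \emph{recovers} a tuple $\vz$ if $\Alg(\vz)=\rho(\vz',\theta)$ for some subtuple $\vz'$ of $\vz$ of length at most $k$ and some $\theta\in Q$.
If $\rho$ recovers all tuples, then $\Alg$ admits a \emph{compression scheme with side information}, of capacity $k$ and with $\log_2\lvert Q\rvert$ bits.
If also $\lvert Q\rvert=1$, then $\Alg$ admits a \emph{compression scheme}.
If moreover $\rho$ coincides with $\Alg$ on $Z^{\leq k}$, then $\Alg$ admits a \emph{compression map}.
\end{definition}

The last two notions are those of~\cite{berger2025}.
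Under the usual measurability conditions, $\Alg$ is PAC if $\Rg(\Alg)$ has finite VC dimension~\cite{alamo2009} or if $\Alg$ is compressible in any of the three senses~\cite{littlestone1986}.

\subsection{Stable and Symmetric Algorithms}

\begin{definition}
An algorithm $\Alg$ is \emph{stable} if $\Alg(\vz,z)=\Alg(\vz)$ whenever $\vz\in Z^*$ and $\Alg(\vz)$ satisfies $z\in Z$.
It is \emph{symmetric} if $\Alg(\vz)$ is invariant under permutations of $\vz$.
It is a \emph{scenario program} if there is a cost $f:X\to\mathbb{R}\cup\{\infty\}$ such that each $\Alg(\vz)$ is the unique minimizer of $f$ among the decisions satisfying all entries of $\vz$.
\end{definition}

Scenario programs are clearly stable and symmetric.
The output of a stable symmetric algorithm depends only on the \emph{set} of sampled constraints, because a repeated entry can be moved to the end and then deleted.
We may thus write $\Alg(S)$ for finite $S\subseteq Z$.
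We call $S$ \emph{irreducible} if no proper subset of $S$ has the same decision.
Every finite set has an irreducible subset with the same decision.

\begin{lemma}\label{lem:basic}
Let $\Alg$ be stable and symmetric, and let $S,T\subseteq Z$ be finite.
(a)~If $\Alg(T)$ satisfies $S$, then $\Alg(S\cup T)=\Alg(T)$.
(b)~If $\Alg(T)$ satisfies $S$ and $\Alg(S)$ satisfies $T$, then $\Alg(S)=\Alg(T)$.
(c)~If $S$ is irreducible and $T\subsetneq S$, then $\Alg(T)$ violates a constraint of $S\setminus T$.
\end{lemma}

\begin{proof}
For (a), append the elements of $S$ one at a time.
In (b), both decisions equal $\Alg(S\cup T)$ by (a).
Finally, (c) follows from (a) and consistency.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Compression Is Not Necessary for Stable PAC Algorithms}
\label{sec:counter}

Our counterexamples are collected in the next theorem.

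\begin{theorem}\label{thm:main}
(i) There is a scenario program $\Alg$ with
\[
r_\Alg(N)\leq\frac{3+\ln(N+1)}{N}\quad\text{for all }N\geq1,
\]
whose range has infinite VC dimension, and such that for every $N\geq1$, no reconstruction map of capacity $N-1$ recovers all tuples of length $N$.

(ii) For every $\delta\in(0,1)$, there is a scenario program $\Alg$ with $r_\Alg(N)=O(\ln N/N)$ such that the following holds for all large $N$.
For every reconstruction map $\rho$ of capacity at most $(1-\delta)N$, there is a finitely supported $\Prob$ with
\[
\Prob^N[\rho\text{ recovers }\vz]\leq\delta.
\]

(iii) There is a stable algorithm $\Alg$ with $r_\Alg(N)\leq4/(N+1)$, whose range has VC dimension $1$, and which admits no compression scheme, even with side information.
\end{theorem}

Part (i) alone implies the three assertions of~\cite[Theorem~3]{berger2025} and answers the question raised there.
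In (i) and (ii), the reconstruction map and its number of tags may depend arbitrarily on $N$.

\subsection{A Family of Scenario Programs with Small Risk}

Parts (i) and (ii) come from one construction.
The constraints are linear equations, sorted into levels.
The program solves the levels in turn, and stops at the first one that does not have a unique solution.
Stopping at the first gap is borrowed from~\cite[Section~III-C]{berger2025}; here, the decision also records the solutions of all earlier levels.

Fix a nondecreasing sequence $w=(w_1,w_2,\ldots)$ of positive integers.
The set $X$ consists of a symbol $\top$ and of all lists $(L_1,\ldots,L_m)$, $m\geq1$, in which $L_i$ is a nonempty affine subspace of $\Qe^{w_i}$, the subspaces $L_1,\ldots,L_{m-1}$ are single points, and $L_m$ has positive dimension.
The cost of a list is the sum of the codimensions of its entries, and the cost of $\top$ is $\infty$.

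For each \emph{level} $i\geq1$ and each affine hyperplane $H\subseteq\Qe^{w_i}$, the set $Z$ contains the constraint
\[
z(i,H)=\{\top\}\cup\{(L_1,\ldots,L_m): m<i\text{ or }L_i\subseteq H\}.
\]
This set determines $i$, which is the least length of a list outside it, and also $H$, through its lists of length $i+1$.

Given a tuple of $N$ constraints, let $K_i$ be the intersection of its hyperplanes of level $i$, with $K_i=\Qe^{w_i}$ if there is none.
Let $m$ be the first level at which $K_m$ is not a single point, so that $m\leq N+1$.
Define
\[
\Alg_w(\vz)=\begin{cases}(K_1,\ldots,K_m)&\text{if }K_m\neq\emptyset,\\ \top&\text{if }K_m=\emptyset.\end{cases}
\]

\begin{proposition}
$\Alg_w$ is a scenario program.
\end{proposition}

\begin{proof}
A list $(L_1,\ldots,L_{m'})$ is feasible exactly when $L_i\subseteq K_i$ for all $i\leq m'$.
As $L_{m'}$ has positive dimension, this forces $m'\geq m$ and $L_i=K_i$ for $i<m$.
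If $K_m=\emptyset$, then only $\top$ is feasible.
Otherwise, $(K_1,\ldots,K_m)$ is feasible, and any other feasible list has $L_m\subsetneq K_m$, hence a larger cost.
\end{proof}

\begin{proposition}\label{prop:risk}
For all $N\geq1$,
\[
r_{\Alg_w}(N)\leq\frac{3w_{N+1}+3+2\ln(N+1)}{N}.
\]
If $w_i=1$ for all $i$, then $r_{\Alg_w}(N)\leq(3+\ln(N+1))/N$.
\end{proposition}

\begin{proof}
Fix $\Prob$ and put $\bar w=w_{N+1}$.
If the decision is a list of length $m$, write its risk as $V'+V''$, where $V'$ comes from the levels below $m$ and $V''$ from level $m$.
If the decision is $\top$, its risk is zero and we put $V'=V''=0$.

\emph{Levels below $m$.}
In a tuple of length $N+1$, call position $j$ \emph{critical} if the other $N$ entries yield a list that violates $z_j$ and whose length exceeds the level $i$ of $z_j$.
In that case, $i\leq N$, and for the full tuple, $K_1,\ldots,K_{i-1}$ are points while $K_i=\emptyset$.
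Hence, $i$ is the same for all critical positions.
We can choose at most $w_i+1$ positions of level $i$ whose hyperplanes have empty intersection, by letting each one shrink the intersection of the previous ones.
Every critical position is among them, since deleting it makes $K_i$ nonempty.
Now, $\Ex[V']$ is the probability that position $N+1$ is critical in an i.i.d.\ tuple.
By exchangeability,
\begin{equation}\label{eq:lower-levels}
\Ex[V']\leq(\bar w+1)/(N+1).
\end{equation}

\emph{Level $m$.}
Fix $i\leq N+1$ and $\epsilon\in(0,1)$, and draw the $N$ samples one by one.
Let $p_t$ be the mass of the constraints of level $i$ whose hyperplane does not contain the value of $K_i$ after $t$ draws.
The sequence $p_t$ is nonincreasing.
Put $\xi_t=1$ if draw $t$ strictly shrinks $K_i$ or if $p_{t-1}\leq\epsilon$, and $\xi_t=0$ otherwise.
Given the past, $\xi_t=1$ with probability at least $\epsilon$.

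On the event $\{m=i,\ V''>\epsilon\}$, all $p_t$ exceed $\epsilon$ and the final $K_i$ has positive dimension.
Thus, $\sum_t\xi_t\leq\bar w-1$.
If $\bar w=1$, this has probability at most $(1-\epsilon)^N\leq e^{-\epsilon N}$.
In general, $\Ex[2^{-\sum_t\xi_t}]\leq(1-\epsilon/2)^N$, so it has probability at most $2^{\bar w}e^{-\epsilon N/2}$ by Markov's inequality.

We sum over the $N+1$ values of $i$ and integrate over $\epsilon$, using $\int_0^\infty\min\{1,Be^{-\lambda\epsilon}\}\,d\epsilon=(1+\ln B)/\lambda$ for $B\geq1$.
This gives $\Ex[V'']\leq(1+\ln(N+1))/N$ if $\bar w=1$, and $\Ex[V'']\leq2(1+\ln(N+1)+\bar w\ln2)/N$ in general.
Adding~\eqref{eq:lower-levels} yields both bounds.
\end{proof}

\subsection{PAC Scenario Program That Cannot Discard a Sample}
\label{sec:worst}

For part (i), let $\Alg=\Alg_w$ with $w_i=1$ for all $i$.
The hyperplanes are then the single points of $\Qe$, and the risk bound is given by Proposition~\ref{prop:risk}.

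\begin{proposition}
$\Rg(\Alg)$ has infinite VC dimension.
For every $N\geq1$, no reconstruction map of capacity $N-1$ recovers all of $Z^N$.
\end{proposition}

\begin{proof}
For $a\in[q]^N$, the tuple $(z(i,\{a_i\}))_{i\in[N]}$ has the decision $(\{a_1\},\ldots,\{a_N\},\Qe)$.
This decision satisfies $z(i,\{1\})$, $i\in[N]$, exactly when $a_i=1$.
Taking $q=2$ shows that these $N$ constraints are shattered.

For general $q$, the above tuples have $q^N$ distinct decisions, but only $(q+1)^N-q^N\leq N(q+1)^{N-1}$ proper subtuples in total.
Recovering all of them requires $q^N\leq\lvert Q\rvert N(q+1)^{N-1}$, which is false for large $q$.
\end{proof}

\subsection{PAC Scenario Program That Is Incompressible on Typical Samples}

The tuples just used are unlikely under i.i.d.\ sampling.
To prove part (ii), we use wider levels and polynomial interpolation, as in secret sharing~\cite{shamir1979}.
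Given $\delta$, choose $\lambda>0$ so large that
\begin{equation}\label{eq:lambda}
\textstyle\sum_{i\geq1}(i+1)^{-\lambda\delta^2/8}\leq\delta/3,
\end{equation}
and let $\Alg=\Alg_w$ with $w_i=\lceil\lambda\ln(i+1)\rceil$.
By Proposition~\ref{prop:risk}, $r_\Alg(N)=O(\ln N/N)$.

\begin{proposition}
For all large $N$ and every reconstruction map $\rho$ of capacity at most $(1-\delta)N$, some finitely supported $\Prob$ satisfies $\Prob^N[\rho\text{ recovers }\vz]\leq\delta$.
\end{proposition}

\begin{proof}
Let $n$ be the largest integer such that $M=w_1+\cdots+w_n$ is at most $(1-\delta/2)N$.
Since $w_{n+1}=O(\ln N)$, for large $N$ we have $M>(1-\delta)N$ and $1/N\leq\delta/3$.
In particular, $\rho$ has capacity at most $M-1$.

For $a=(a_1,\ldots,a_n)$ with $a_i\in[q]^{w_i}$, define $\Prob_a$ as follows.
Draw a level $i\in[n]$ with probability $w_i/M$ and an independent uniform node $t\in[N^3]$.
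Return $z(i,H)$, where
\begin{equation}\label{eq:interp}
\textstyle H=\big\{v\in\Qe^{w_i}:\sum_{l}v_l\,t^{l-1}=\sum_{l}a_{i,l}\,t^{l-1}\big\}.
\end{equation}

Call a sequence of $N$ pairs $(i,t)$ \emph{good} if its nodes are distinct and each level $i\in[n]$ occurs at least $w_i$ times.
The number of occurrences of level $i$ is binomial with mean at least $w_i/(1-\delta/2)$.
By the Chernoff bound, it is below $w_i$ with probability at most $e^{-\delta^2w_i/8}$.
Some two nodes coincide with probability at most $1/N$.
By~\eqref{eq:lambda}, the sequence is good with probability at least $1-2\delta/3$.

Fix a good sequence and let $a$ vary.
Since Vandermonde matrices with distinct nodes are invertible, the decision is $(\{a_1\},\ldots,\{a_n\},\Qe^{w_{n+1}})$.
So the $q^M$ values of $a$ give distinct decisions.
The right-hand side of the equation in~\eqref{eq:interp} is an integer in $[qR]$, where $R=w_nN^{3w_n}$.
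Hence, over all $a$, there are at most $2^N(qR)^{M-1}$ subtuples of length below $M$.
The fraction of values of $a$ whose tuple is recovered is therefore at most $\lvert Q\rvert2^NR^{M-1}/q$.
Choose $q$ so that this is at most $\delta/3$.

The law of the pairs $(i,t)$ does not depend on $a$.
Thus, the average over $a$ of $\Prob_a^N[\rho\text{ recovers }\vz]$ is at most $\delta$, and some $\Prob_a$ has the required property.
\end{proof}

\begin{remark}
With $\rho=\Alg$, we obtain a law under which, with probability at least $1-\delta$, every subsample that reproduces the decision has more than $(1-\delta)N$ elements.
A posteriori certificates based on the size of such a subsample~\cite{garatti2025} thus do not reveal the small risk of this program.
\end{remark}

\subsection{Stable Algorithm with VC Dimension One and without Compression Scheme}
\label{sec:ordered}

For part (iii), we modify the algorithm of~\cite[Section~III-B]{berger2025} so that it moves only when it is forced to.
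Let $X=\Ne$, and let $Z$ consist of the constraints $U(a)=\Ne\setminus\{a\}$, $a\in\Ne$.
Put $\phi(a_1,\ldots,a_t)=\prod_{i\leq t}\pi_i^{a_i+1}$, where $\pi_i$ is the $i$th prime.
This map is injective, and its value exceeds each of its arguments.
On input $(U(a_1),\ldots,U(a_N))$, the algorithm $\Alg$ returns $x_N$, where $x_0=0$ and
\[
x_t=\begin{cases}x_{t-1}&\text{if }a_t\neq x_{t-1},\\ \phi(a_1,\ldots,a_t)&\text{if }a_t=x_{t-1}.\end{cases}
\]
It is consistent and stable by construction.
It is not constant, and each decision violates exactly one constraint, so its range has VC dimension $1$.

\begin{proposition}
$\Alg$ admits no compression scheme with side information, and $r_\Alg(N)\leq4/(N+1)$.
\end{proposition}

\begin{proof}
The inputs $(U(a_1),\ldots,U(a_{k+1}),U(0))$ with $a\in[q]^{k+1}$ have $q^{k+1}$ distinct decisions and at most $(q+2)^k$ subtuples of length at most $k$.
Letting $q\to\infty$ rules out capacity $k$.

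For the risk, draw $a_1,\ldots,a_{N+1}$ i.i.d.\ and let $h=\lfloor N/2\rfloor$.
Suppose that $a_{N+1}=x_N$.
If the decision moved at some time in $\{h+1,\ldots,N\}$, then $a_{N+1}$ exceeds all of $a_1,\ldots,a_h$.
This has probability at most $1/(h+1)$.
Otherwise, $a_{N+1}$ is the only one of $a_{h+1},\ldots,a_{N+1}$ that equals $x_h$.
This has probability at most $1/(N-h+1)$, by exchangeability given $x_h$.
The two bounds add up to at most $4/(N+1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fast Rates and Finite VC Dimension Each Force Compression}
\label{sec:converse}

The program in Theorem~\ref{thm:main}(i) has a logarithmic factor in its rate and infinite VC dimension.
We now show that a stable symmetric counterexample cannot avoid either feature.

\begin{theorem}\label{thm:rate}
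For a stable symmetric algorithm $\Alg$, the following are equivalent:
(a)~$\Alg$ admits a compression map;
(b)~$r_\Alg(N)=O(1/N)$;
(c)~$\limsup_{N\to\infty}Nr_\Alg(N)/\ln N<1$.
\end{theorem}

\begin{theorem}\label{thm:vc}
Let $\Alg$ be a stable symmetric algorithm whose range has VC dimension at most $d$, where $d\geq1$.
Then, $\Alg$ admits a compression scheme of capacity $2^{O(d)}$ with $2^{O(d)}$ bits of side information.
It also admits a compression scheme without side information, whose capacity depends only on $d$.
\end{theorem}

The upper limit in (c) is therefore exactly $1$ for the program in Theorem~\ref{thm:main}(i), and neither that rate nor the threshold in (c) can be improved.
By Theorem~\ref{thm:main}(iii), symmetry is needed in both theorems.
The converse of Theorem~\ref{thm:vc} is false: the convex program of~\cite[Section~III-A]{berger2025} has a compression map and infinite VC dimension.

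\subsection{Fast Rates Force a Compression Map}

We prove Theorem~\ref{thm:rate}.
It is obvious that (b) implies (c).

Assume (a), with capacity $k$.
In a tuple of length $N+1$, fix at most $k$ positions that yield the same decision as the whole tuple.
By Lemma~\ref{lem:basic}(a), deleting any other position $j$ leaves the decision unchanged, so this decision satisfies $z_j$.
Exchangeability gives $r_\Alg(N)\leq k/(N+1)$, which proves (b).

Assume now that (a) fails.
Then, there are irreducible sets $B$ of arbitrarily large size $m$.
Fix $\delta\in(0,1)$, let $\Prob$ be uniform on $B$, and let $N=\lfloor(1-\delta)m\ln m\rfloor$.
The number of elements of $B$ missed by $N$ samples has mean
\[
\mu=m(1-1/m)^N\geq m^{1-(1-\delta)m/(m-1)},
\]
which tends to infinity with $m$.
Its variance is at most $\mu$, because $(1-2/m)^N\leq(1-1/m)^{2N}$.
By Chebyshev's inequality, some element is missed with probability at least $1-1/\mu$.
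When this happens, the risk is at least $1/m$ by Lemma~\ref{lem:basic}(c).
Hence, $r_\Alg(N)\geq(1-1/\mu)/m$.
Since $N/(m\ln N)\to1-\delta$, the upper limit in (c) is at least $1-\delta$.
As $\delta$ is arbitrary, (c) fails, and the theorem is proved.

\subsection{Naming a Violated Constraint with Twelve Samples}
\label{sec:naming}

We turn to Theorem~\ref{thm:vc}, and fix $\Alg$ and $d$ as in its statement.
Until the end of Proposition~\ref{prop:finite}, we assume that $Z$ is finite.
The plan is to describe to the decoder a set $W\supseteq S$ that $\Alg(S)$ satisfies, since then $\Alg(S)=\Alg(W)$.
This subsection shows that when a proposed $W$ is too large, a few samples suffice to name a constraint of $W$ that $\Alg(S)$ violates, although that constraint is not in $S$.

We use three standard facts about a family of subsets of a finite set with VC dimension at most $D\geq1$.
It has at most $(n+1)^D$ traces on any $n$ points~\cite{sauer1972}.
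Its \emph{dual} VC dimension, obtained by exchanging the roles of points and sets, is less than $2^{D+1}$~\cite{assouad1983}.
Finally, for any probability measure and $\epsilon\in(0,1)$, there is a list of $O(D/\epsilon^2)$ points whose empirical measure is within $\epsilon$ of that measure on every member of the family~\cite{li2001}.
The next consequence is the argument of~\cite{moran2016}; see also~\cite[Fact~2.4]{chernikov2026}.

\begin{lemma}\label{lem:minimax}
There is an absolute integer $C$ with the following property.
Let $\calE$ be a nonempty family of subsets of a finite set $Y$, with VC dimension and dual VC dimension at most $D\geq1$, and let $n\geq1$.
Then, either (a)~some set of at most $CDn^2$ points of $Y$ meets every member of $\calE$, or (b)~there are $E_1,\ldots,E_u\in\calE$, with $1\leq u\leq CDn^2$, such that each point of $Y$ lies in $E_i$ for fewer than $u/n$ indices $i$.
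\end{lemma}

\begin{proof}
If $Y$ is empty, then (b) holds.
Otherwise, the minimax theorem provides either a measure on $Y$ giving mass at least $1/(2n)$ to each member, or a measure on $\calE$ under which each point is covered with probability less than $1/(2n)$.
Approximating this measure with $\epsilon=1/(4n)$ gives (a) or (b), respectively.
\end{proof}

Put $D=2^{d+1}$, $c=CD$ and $b=\lfloor D(4+\log_2(c+1))\rfloor+1$.
These numbers are $2^{O(d)}$, and
\begin{equation}\label{eq:b}
(cm^4+1)^D<m^b\quad\text{for all }m\geq2.
\end{equation}
Fix $W\subseteq Z$.
For $T\subseteq W$, let $E(T)$ be the set of constraints in $W$ that $\Alg(T)$ violates.
The following lemma is our substitute for an order on the decisions.

\begin{lemma}\label{lem:disjoint}
For each $m\geq2$, there are $T_1,\ldots,T_m\subseteq W$, not necessarily distinct and each of size at most $cm^4$, such that every $z\in W$ lies in $E(T_i)$ for fewer than $b$ indices $i$.
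\end{lemma}

\begin{proof}
The family $\calE=\{E(T):T\subseteq W,\ \lvert T\rvert\leq cm^4\}$ has VC dimension at most $d$, as its members are complements of traces of $\Rg(\Alg)$ on $W$.
Apply Lemma~\ref{lem:minimax} with $n=m^2$.
Case (a) is impossible: if $T\subseteq W$ has at most $cm^4$ elements, then $E(T)$ is a member of $\calE$, and it is disjoint from $T$ by consistency.

We thus obtain $E_1,\ldots,E_u\in\calE$, with $u\leq cm^4$, such that each set $J(z)=\{i:z\in E_i\}$ has fewer than $u/m^2$ elements.
By the bound on the dual VC dimension, there are at most $(u+1)^D$ distinct sets $J(z)$.
Draw $m$ indices independently and uniformly from $[u]$.
A given $J(z)$ contains at least $b$ of the draws with probability at most $\binom mb m^{-2b}\leq m^{-b}$.
By~\eqref{eq:b} and a union bound, there is an outcome in which this happens for no $z$.
The members of $\calE$ drawn in this outcome provide $T_1,\ldots,T_m$.
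\end{proof}

\begin{lemma}\label{lem:test}
To each $R\subseteq W$ with $\lvert R\rvert\leq12$, one can assign a set $\Gamma_W(R)\subseteq W$ of size at most $2^{O(d)}$ so that the following holds.
For $S\subseteq W$, let $\Gamma_W[S]$ be the union of the sets $\Gamma_W(R)$ with $R\subseteq S$ and $\lvert R\rvert\leq12$.
If $\Alg(S)$ satisfies $\Gamma_W[S]$, then $\Alg(S)=\Alg(W)$.
\end{lemma}

\begin{proof}
The encoding by scales follows~\cite[Lemma~3.2]{chernikov2026}.
For $j\geq0$, let $m_j=2^{2^j}$, and let $T_{j,i}$, $i\in[m_j]$, be given by Lemma~\ref{lem:disjoint} with $m=m_j$.
Let $G_j$ consist of all elements of the sets $T_{j,i}$, together with one element of each nonempty $E(T_{j,i})$.
Then, $\lvert G_j\rvert\leq(c+1)m_j^5$.
Since $m_{j+1}=m_j^2$, we can split $G_{j+1}$ into possibly empty blocks of size at most $c+1$, indexed by $[m_j]^{10}$.
By Lemma~\ref{lem:disjoint}, we can also choose $f_j:W\times[b]\to[m_j]$ such that
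\begin{equation}\label{eq:f}
z\in E(T_{j,i})\ \Longrightarrow\ f_j(z,l)=i\ \text{ for some }l\in[b].
\end{equation}

We let $\Gamma_W(R)$ consist of $G_0$ and the following blocks.
For each $(v,v',v_1,\ldots,v_{10})\in(R\times[b])^{12}$ such that $f_j(v)\neq f_j(v')$ for some $j$, take the least such $j$, and include the block of $G_{j+1}$ indexed by $(f_j(v_1),\ldots,f_j(v_{10}))$.
The size of $\Gamma_W(R)$ is at most $(c+1)(32+(12b)^{12})=2^{O(d)}$.

Suppose that $x=\Alg(S)$ satisfies $\Gamma_W[S]$ but violates some constraint in $W$.
We prove two implications for every $j$.

\emph{If $x$ satisfies $G_j$, then $f_j(S\times[b])=[m_j]$.}
Let $i\in[m_j]$.
The decision $x$ satisfies $T_{j,i}$.
If $\Alg(T_{j,i})$ satisfied $S$, then Lemma~\ref{lem:basic}(b) would give $\Alg(T_{j,i})=x$.
The set $E(T_{j,i})$ would then be nonempty, and $x$ would violate its element in $G_j$.
Hence, $S$ meets $E(T_{j,i})$, and~\eqref{eq:f} gives $i\in f_j(S\times[b])$.

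\emph{If $f_j(S\times[b])=[m_j]$, then $G_{j+1}\subseteq\Gamma_W[S]$.}
Choose $m_j$ elements of $S\times[b]$ with distinct values of $f_j$.
The map $(f_0,\ldots,f_{j-1})$ takes at most $m_0\cdots m_{j-1}=m_j/2$ values.
So two of these elements, $v$ and $v'$, are first separated by $f_j$.
Varying $v_1,\ldots,v_{10}$ in $S\times[b]$ then yields every block of $G_{j+1}$.

Since $G_0\subseteq\Gamma_W[S]$, induction gives $m_j\leq b\lvert S\rvert$ for all $j$, which is absurd.
Therefore, $x$ satisfies $W$, and $\Alg(W)=x$ by Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Compression Scheme with Side Information}

Fix $\Gamma_W$ for every $W\subseteq Z$.
We now adapt the dimension descent of~\cite[Lemma~3.8]{chernikov2026}.
Let $\calX=\{\Alg(T):T\subseteq Z\}$.
For nonempty $\calY\subseteq\calX$, let $\dim_S\calY$ be the largest size of a subset of $S$ shattered by $\calY$.
For a list $\vU=(U_1,\ldots,U_u)$ of subsets of $Z$, let $W(\calY,\vU)$ be the set of all $z\in Z$ such that $\{y\in\calY:y\notin z\}$ shatters $U_j$ for at most $u/2$ indices $j$.
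An empty set of decisions shatters no set, not even $\emptyset$.

Let $u_0=2^{O(d)}$ be the integer specified in the proof below.
Given $S\subseteq Z$, call $\vU$ \emph{admissible} if $1\leq u\leq u_0$ and each $U_j$ is a subset of $S$ of size at most $d$.
Let $Y(\calY,S)$ be the union of $S$ and of all sets $\Gamma_W[S]$ for which $W=W(\calY,\vU)$ contains $S$ and $\vU$ is admissible.
Two decisions \emph{agree} on a constraint if both satisfy it or both violate it.

\begin{lemma}\label{lem:descent}
Let $x=\Alg(S)\in\calY\subseteq\calX$.
Then, either
(a)~there is $F\subseteq Y(\calY,S)$ with $\lvert F\rvert\leq u_0$ such that the set $\calY'$ of decisions in $\calY$ agreeing with $x$ on $F$ has $\dim_S\calY'<\dim_S\calY$, or
(b)~$x=\Alg(W(\calY,\vU))$ for some admissible $\vU$.
\end{lemma}

\begin{proof}
Put $Y=Y(\calY,S)$ and $r=\dim_S\calY\leq d$.
A \emph{witness} is a pair $(U,\Omega)$, where $U\subseteq S$ has size $r$ and $\Omega\subseteq\calY$ is a set of at most $2^d$ decisions that shatters $U$.
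Witnesses exist by the definition of $r$.
Let $\Delta(\Omega)$ be the set of $z\in Y$ on which some member of $\Omega$ disagrees with $x$, and let $\calE$ be the family of these sets over all witnesses.

The sets $\Delta(\{y\})$, $y\in\calX$, form a family of VC dimension at most $d$, and each member of $\calE$ is a union of at most $2^d$ of them.
Hence, $\calE$ has at most $(n+1)^{d2^d}$ traces on $n$ points, and the points have at most $(n2^d+1)^D$ membership patterns in $n$ members of $\calE$.
Comparing with $2^n$, the VC dimension and the dual VC dimension of $\calE$ are at most an integer $D'=2^{O(d)}$ that depends only on $d$.
Set $u_0=4CD'$ and apply Lemma~\ref{lem:minimax} with $n=2$.

In the first case, a set $F\subseteq Y$ of size at most $u_0$ meets every member of $\calE$.
Then, no witness has $\Omega\subseteq\calY'$, so $\dim_S\calY'<r$ and (a) holds.

In the second case, we obtain witnesses $(U_j,\Omega_j)$, $j\in[u]$, with $1\leq u\leq u_0$ and the following property.
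For each $z\in Y$, there are more than $u/2$ indices $j$ such that all of $\Omega_j$ agrees with $x$ on $z$.
Call them the \emph{agreeing indices} of $z$.
The list $\vU=(U_1,\ldots,U_u)$ is admissible; let $W=W(\calY,\vU)$.

Let $z\in S$, and let $j$ be an agreeing index of $z$.
The decisions in $\calY$ that satisfy $z$ shatter $U_j$, and in particular $z\notin U_j$.
Those that violate $z$ cannot also shatter $U_j$, since $\calY$ would then shatter the set $U_j\cup\{z\}\subseteq S$ of size $r+1$.
Hence, $z\in W$.
This shows that $S\subseteq W$, so that $\Gamma_W[S]\subseteq Y\cap W$.

Next, let $z\in Y$ be violated by $x$.
For each agreeing index $j$ of $z$, the decisions in $\calY$ that violate $z$ shatter $U_j$.
Hence, $z\notin W$.
It follows that $x$ satisfies $Y\cap W$, and Lemma~\ref{lem:test} gives (b).
\end{proof}

\begin{proposition}\label{prop:finite}
There are an integer $k=2^{O(d)}$ and a set $Q$ with $\log_2\lvert Q\rvert=2^{O(d)}$, both depending only on $d$, with the following property.
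One can assign to each finite $S\subseteq Z$ a pair $\kappa(S)=(T,\theta)$, with $T\subseteq S$, $\lvert T\rvert\leq k$ and $\theta\in Q$, so that $\kappa(S)$ determines $\Alg(S)$.
\end{proposition}

\begin{proof}
Fix a linear order on $Z$.
The encoder and the decoder maintain a common set $\calY$ that contains $x=\Alg(S)$, starting with $\calY=\calX$.
Any $z\in Y(\calY,S)$ can be described to the decoder: either $z\in S$ is sent directly, or one sends $\vU$, $R$, and the rank of $z$ in $\Gamma_{W(\calY,\vU)}(R)$.

If Lemma~\ref{lem:descent}(b) holds, the encoder sends $\vU$, and the decoder returns $\Alg(W(\calY,\vU))=x$.
Otherwise, the encoder describes each $z\in F$ and states whether $x$ satisfies it.
Both parties then replace $\calY$ with $\calY'$, which still contains $x$.
This second case lowers $\dim_S\calY$, so it occurs at most $d$ times.

The whole message is a string of $2^{O(d)}$ symbols, each of which is an element of $S$, a bit or a separator.
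Let $T$ be the set of constraints that occur in it.
Replacing each of them with its rank in $T$ turns the string into a tag $\theta$ of $2^{O(d)}$ bits.
\end{proof}

Proposition~\ref{prop:finite} extends to infinite $Z$ by compactness.
Each finite $S$ has finitely many possible values of $\kappa(S)$, so the possible maps $\kappa$ form a compact product space.
For each pair $S,S'$ with $\Alg(S)\neq\Alg(S')$, the requirement $\kappa(S)\neq\kappa(S')$ defines a closed subset of this space.
Finitely many such requirements involve only a finite part of $Z$, and can thus be met simultaneously.
Hence, some $\kappa$ meets them all.
Retaining one occurrence of each element of $T$ in the input tuple gives the first assertion of Theorem~\ref{thm:vc}.

\begin{remark}
The exponential capacity cannot be avoided.
For all large $d$, Hanneke and Shaeiri~\cite[Theorem~1]{hanneke2026} construct a countable binary class of VC dimension $d$ with the following property.
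Recovering the unique concept consistent with an all-zero sample requires $2^{\Omega(d)}$ examples in the worst case, for any finite set of tags.
Take as decisions these concepts $h$, with distinct costs in $\Ne$, together with an always feasible $\top$ of infinite cost.
The constraints ``$h(t)=0$'' then define a scenario program of VC dimension at most $d+1$ that requires capacity $2^{\Omega(d)}$.
\end{remark}

\subsection{Compression Scheme without Side Information}

It remains to remove the tag.
We store it in the \emph{size} of the retained set; message lengths serve a related purpose for labeled schemes in~\cite{length2026}.
The difficulty is to tell such coded messages apart from short samples, and irreducibility provides the distinction.

Fix a linear order on $Z$, and let $\kappa$, $k$, $Q$ be as above.
Choose $n_0\geq1$ such that $\binom{2n}{n-1}>(2n+1)^d$ for all $n\geq n_0$.
Assign distinct integers $\ell(s,t,\theta)\geq k+n_0$ to the triples with $s,t\in\Ne$, $s+t\leq k$ and $\theta\in Q$.
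Let $L$ be the largest of these integers, and put $k'=k+2L(k+1)$.

If $\lvert S\rvert\leq k'$, the encoder retains an irreducible subset of $S$ with the same decision.

Otherwise, let $\kappa(S)=(T,\theta)$.
The elements of $T$ cut $S\setminus T$ into at most $k+1$ intervals, one of which has at least $2L$ elements.
Suppose that $s$ elements of $T$ lie below this interval and $t$ above it.
Put $n=\ell(s,t,\theta)-\lvert T\rvert$, so that $n_0\leq n\leq L$, and choose a set $I$ of $2n$ elements of the interval.

We claim that $T\cup P$ fails to be irreducible for some $P\subseteq I$ of size $n$.
Suppose not, and let $P'\subseteq I$ have size $n-1$.
For each $z\in I\setminus P'$, Lemma~\ref{lem:basic}(c) applied to $T\cup P'\cup\{z\}$ shows that $\Alg(T\cup P')$ violates $z$.
The trace of this decision on $I$ is therefore exactly $P'$.
This gives $\binom{2n}{n-1}$ traces of $\Rg(\Alg)$ on $2n$ points, more than the $(2n+1)^d$ allowed by the VC dimension.
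The claim follows, and the encoder retains such a set $T\cup P$.

On receiving a set $R$, the decoder returns $\Alg(R)$ if $R$ is irreducible.
If not, it reads $(s,t,\theta)$ from $\lvert R\rvert=\ell(s,t,\theta)$, obtains $T$ as the $s$ smallest and $t$ largest elements of $R$, and returns the decision determined by $(T,\theta)$.
In both cases, it returns $\Alg(S)$ from at most $k'$ constraints.
This completes the proof of Theorem~\ref{thm:vc}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example of Application}

Suppose that an operation must be launched at the earliest time $x\geq0$ that lies outside a random bounded open interval of unavailability.
The associated scenario program minimizes $x$ outside all sampled intervals.
The endpoints of $n$ intervals cut the line into at most $4n+1$ cells, so its range has VC dimension at most $4$.
In accordance with Theorem~\ref{thm:vc}, it has a compression scheme: if the optimum is positive, retain an interval that ends there.

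On the other hand, the intervals $(i-\frac32,i)$, $i\in[m]$, form an irreducible set.
Indeed, their optimum is $m$, and omitting the $i$th one makes $i-1$ feasible.
So there is no compression map, and Theorem~\ref{thm:rate} gives $\limsup_N Nr_\Alg(N)/\ln N\geq1$.
Thus, although a single sample identifies the optimum, the bound $1/(N+1)$ for convex programs in one variable fails by a logarithmic factor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Stable PAC algorithms need not admit a compression scheme, which answers the question of Berger and Jungers.
This is already true of scenario optimization programs, and it remains true when the capacity and the side information may grow with the sample size, or when recovery is only required on typical samples.
For stable symmetric algorithms, we have also located the limits of this phenomenon.
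A worst-case expected risk eventually below $c\ln N/N$, with $c<1$, forces a compression map, and finite VC dimension forces a compression scheme.

Two questions remain.
We have characterized the rate $O(1/N)$ for stable symmetric algorithms, but not the PAC property itself.
Also, our removal of the side information makes the capacity doubly exponential in $d$, and we do not know whether $2^{O(d)}$ suffices in that case.

\end{document}
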